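\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{float}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb Z}

\title{Lower bounds for the Shannon capacity of seven odd cycles
without computer certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\begin{sloppypar}
Buys, Polak and Zuiddam (2026) proved lower bounds on $\Theta(C_n)$ for
$n=7,11,13,15,19,21,23$, starting from computer-verified independent sets with
up to $62530$ elements. We give a self-contained proof of all seven bounds that
can be checked with a pencil and a calculator. For $n=13,21,23$ a short
averaging argument replaces both the data and the iteration, and gives the
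larger bounds $\Theta(C_{13})>6.3158$, $\Theta(C_{21})>10.3479$ and
$\Theta(C_{23})>11.3334$. For the other four cycles we keep Gao's product and
construct its inputs from formulas. This gives the same bounds for $n=7,11$ and
slightly larger ones for $n=15,19$.
\end{sloppypar}
\end{abstract}

\section{Introduction}

The \emph{Shannon capacity}~\cite{shannon} of a finite graph $G$ is
$\Theta(G)=\sup_d\alpha(G^{\boxtimes d})^{1/d}$, where $\alpha$ is the
independence number and $\boxtimes$ is the strong product. Lov\'asz~\cite{lovasz}
proved that $\Theta(C_5)=\sqrt5$, and no longer odd cycle has been settled. Many
of the known lower bounds descend from the cube packings of Baumert et
al.~\cite{baumert}.

Itty, Rosin, Carstensen and Reichman~\cite{itty} found a way to enlarge the
square of a suitable independent set, and Gao~\cite{gao} turned it into a product
that can be iterated. Buys, Polak and Zuiddam~\cite{bpz} applied this product to
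seven odd cycles. Their inputs are lists of between $148$ and $62530$ vertices,
verified in Lean. The bound for $C_7$ has since been raised by more elaborate
recursions, for instance to $3.25883262$ by Tandon~\cite{tandon}; see also the
conditional bound in~\cite{pulik}. These arguments still need a
computer-verified input.

We prove the seven bounds of~\cite{bpz} without such lists. Three cycles need no
iteration and take a paragraph each. For the other four we use Gao's product,
which we prove in the form of a recursion for a single number, and we obtain its
inputs by rounding arithmetic progressions. No result from the literature is
assumed. We do not recover the later improvements for $C_7$.

\section{Averaging, gadgets and rounding}

Two vertices are \emph{confusable} if they are equal or adjacent. Two sets are
\emph{separated} if no vertex of one is confusable with a vertex of the other; in
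particular, they are disjoint. The cycle $C_n$ has vertex set $\Z_n$.

The first tool is the no-homomorphism lemma of Albertson and
Collins~\cite{albcol}, applied to strong powers.

\begin{lemma}\label{lem:avg}
Let $H$ be a Cayley graph on $\Z_N$, let $U\subseteq V(G)$, and let
$h:U\to\Z_N$ map adjacent vertices to adjacent vertices. Then
$\Theta(G)\geq|U|\,\Theta(H)/N$.
\end{lemma}

\begin{proof}
Applied coordinatewise, $h$ preserves adjacency in strong powers. So if $J$ is
independent in $H^{\boxtimes m}$, every translate of $J$ has an independent
preimage in $U^m$. The average size of these preimages is $(|U|/N)^m|J|$.
\end{proof}

\begin{example}\label{ex:fold}
Folding $C_{n+2}$ onto $C_n$ shows that $\Theta(C_n)/n$ is nondecreasing over odd
$n$. This is the expansion bound of~\cite{baumert}; see also~\cite{agt}.
\end{example}

The second tool is Gao's product. A \emph{gadget} in $G$ consists of independent
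sets $B,P_+,P_-,X$ with $|P_+|=|P_-|$, and a partition $X=O\cup E_+\cup E_-$,
such that
\[
 P_\sigma\text{ is separated from }B\cup O\cup E_{-\sigma}
 \qquad(\sigma=\pm).
\]
Write $E=E_+\cup E_-$. The gadget has \emph{type} $(a,b,e)$ if
$|X|=|B|+|P_+|=a$, $|P_+|=b$ and $|E|=e>0$.

\begin{theorem}[after Gao~\cite{gao}]\label{thm:gao}
Suppose that $G$ has a gadget of type $(a,b,e)$. Put $g_1=0$ and
\begin{equation}\label{eq:rec}
 p_m=\frac b{2e}\Bigl(1-\Bigl(1-\frac{2e}a\Bigr)^m\Bigr),\qquad
 g_m=g_k+g_l+(p_k-g_k)(p_l-g_l)\quad(m\geq2),
\end{equation}
where $k=\lfloor m/2\rfloor$ and $l=\lceil m/2\rceil$. Then
$\alpha(G^{\boxtimes m})\geq a^m(1+g_m)$ for all $m\geq1$.
\end{theorem}

\begin{proof}
Given gadgets in $G$ and $G'$, write Cartesian products by juxtaposition and set
\begin{gather*}
 X''=XX',\qquad O''=OO'\cup EE',\qquad
 E''_\sigma=E_\sigma O'\cup OE'_\sigma,\qquad
 P''_\sigma=P_\sigma O'\cup OP'_\sigma,\\
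 B''=BB'\cup E_+P'_+\cup E_-P'_-\cup P_+E'_-\cup P_-E'_+ .
\end{gather*}
Two products are separated if their first factors or their second factors are.
The five pieces of $B''$ are pairwise separated: $BB'$ from the others by a
factor $P$ or $P'$; the two pieces of the same shape by a factor $E$ or $E'$; and
$E_\sigma P'_\sigma$ from $P_{-\sigma}E'_\sigma$ by the first factor and from
$P_\sigma E'_{-\sigma}$ by the second. The set $P_\sigma O'$ is separated from
$BB'$, $OO'$ and $E_{-\sigma}O'$ by the first factor, and from every other piece
of $B''$, $O''$, $E''_{-\sigma}$ and $P''_\sigma$ by the second. The same
argument applies to $OP'_\sigma$. So we have a gadget in $G\boxtimes G'$.

Build the gadget in $G^{\boxtimes m}$ from those in $G^{\boxtimes k}$ and
$G^{\boxtimes l}$. The numbers $|O|+|E|$ and $|O|-|E|$ are multiplicative, and the
relation $|P_+|=(b/e)|E|$ is preserved. Hence $|P_+|=a^mp_m$. Finally,
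$|B''|+|P''_+|=|B||B'|+|P_+||X'|+|X||P'_+|$. By induction the independent set
$B''\cup P''_+$ therefore has size
\[
 a^m\bigl((1+g_k-p_k)(1+g_l-p_l)+p_k+p_l\bigr)=a^m(1+g_m).\qedhere
\]
\end{proof}

The third tool is rounding, as used in~\cite{polsch,deboer}. Write $\|u\|$ for the
distance from $u$ to $0$ in $\Z_N$. For integers $c$ and $k$, the map
$\Z_N\to\Z_n$, $u\mapsto\lfloor(nu+c)/N\rfloor$, sends points at distance at least
$kN/n$ to points at distance at least $k$.

\begin{lemma}\label{lem:orbit}
Let $(n,d,N)$ be $(11,3,148)$ or $(19,4,7666)$, and let $c\in\Z^d$. The words
\[
 R_c(t)=\Bigl(\Bigl\lfloor\frac{n(-n)^it+c_i}{N}\Bigr\rfloor\Bigr)_{0\leq i<d}
 \qquad(t\in\Z_N)
\]
form an independent set of size $N$ in $C_n^{\boxtimes d}$. If the $i$th numerator
of a word is $-1$ modulo $N$, the word stays separated from all the others when
its $i$th letter is raised by one. If that numerator is $0$ modulo $N$, the same
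holds when the letter is lowered by one.
\end{lemma}

\begin{proof}
In both cases $n-2=2^d+1$ is coprime to $N$, and $n^d\equiv-1\pmod N$. For
$t\neq0$ choose least absolute residues $v_i$ of $n^it$ with $v_{i+d}=-v_i$, and put
$w_i=\sum_{j=0}^{d-1}2^jv_{i-j}$. Then
\[
 w_i-2w_{i-1}=(n-2)v_i .
\]
As $w_i\equiv nw_{i-1}$, this gives $w_{i-1}\equiv v_i\not\equiv0\pmod N$. Since
$w_{i+d}=-w_i$, there is an $i$ with $w_{i-1}>0>w_i$. Then $v_i<0$, so
$w_{i-1}\geq v_i+N$, and hence $(n-2)v_i<-2(v_i+N)$. Thus $\|n^it\|>2N/n$, which
proves independence for every $c$. The $i$th numerator takes each residue
modulo $N$ once, so replacing $c_i$ by $c_i\pm1$ changes exactly one word. This
proves the other two assertions.
\end{proof}

\section{The seven bounds}

\begin{theorem}\label{thm:main}
For $n\in\{7,11,13,15,19,21,23\}$, the capacity $\Theta(C_n)$ is at least the
number in the second column of Table~\ref{tab:bounds}.
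\end{theorem}

\begin{table}[H]
\centering
\begin{tabular}{@{}rlll@{}}
\toprule
$n$ & bound proved here & bound in~\cite{bpz} & method\\
\midrule
$7$  & $3.258805369885\ldots$ & $3.258805369885\ldots$  & gadget of type $(367,8,45)$\\
$11$ & $5.294502522149\ldots$ & $5.294502522149\ldots$  & gadget of type $(148,3,6)$\\
$13$ & $6.3158$               & $6.302455083464\ldots$  & averaging\\
$15$ & $7.30161$              & $7.301600534487\ldots$  & gadget of type $(2842,3,8)$\\
$19$ & $9.35720$              & $9.357192705918\ldots$  & gadget of type $(7666,2,4)$\\
$21$ & $10.3479$              & $10.342455853338\ldots$ & averaging\\
$23$ & $11.3334$              & $11.328224257774\ldots$ & averaging\\
\bottomrule
\end{tabular}
\caption{For $n=7,11$ the independent sets have exactly the sizes of those
in~\cite{bpz}, so the two columns denote the same real numbers.}
\label{tab:bounds}
\end{table}

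\subsection*{The cycle $C_7$}

Work in $\Z_{382}$, where $\omega=-7$ has order five and powers
$1,-7,49,39,109$. Let $\rho(t)=\lfloor(7t+282)/382\rfloor\in\Z_7$. Its fibres over
$0,\ldots,6$ are arcs starting at $-40,15,69,124,178,233,288$. Put
\[
 W(t)=\bigl(\rho(t),\rho(\omega t),\ldots,\rho(\omega^4t)\bigr).
\]
Then $W(\omega t)=TW(t)$, where $T$ is the cyclic left shift.

\paragraph{The independent set.}
If $W(t)$ and $W(t+\delta)$ are confusable and $\delta\neq0$, then
$\|7^i\delta\|\leq109$ for all $i$. So all iterates of $\|\delta\|$ under
$x\mapsto\|7x\|$ lie in $[1,15]\cup[39,70]\cup[94,109]$. The elements that remain
in this set for two steps are
\[
 1,2,7,8,9,10,39,40,41,47,48,49,56,61,68,69,70,100,107,108,109,
\]
and a third step leaves only the cycles $(1,7,49,39,109)$ and $(8,56,10,70,108)$.
Up to a shift and an interchange of the two words, $\delta$ is therefore $108$ or
$109$. The first letters are then confusable only if $7t+282$ has remainder less
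than $764-7\delta$ modulo $382$. So $(t,t+\delta)$ is one of
\begin{gather*}
 (178,286),\ (69,177),\ (342,68),\ (233,341),\ (124,232),\\
 (15,123),\ (288,14),\ (179,287),\ (178,287).
\end{gather*}
Each pair meets the union $D$ of the five $\omega$-orbits
\begin{gather*}
 \{15,277,353,203,107\},\quad\{68,288,276,360,154\},\quad\{177,289,269,27,193\},\\
 \{232,286,290,262,76\},\quad\{287,283,311,115,341\}.
\end{gather*}
Hence the words $W(t)$ with $t\notin D$ form an independent set of size $357$. Let
$I$ consist of these words and the ten shifts of $14465$ and $20504$.

We need to know which $W(t)$ are confusable with each of six words. For
$56265=W(283)$ the pairs above give $t=282,283$. For the other five we sieve: the
first two letters confine $t$ to at most four intervals, the third leaves the
middle column of Table~\ref{tab:sieve}, and the last two leave the right column.

\begin{table}[H]
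\centering\small
\begin{tabular}{@{}lp{7.3cm}l@{}}
\toprule
word & \raggedright $t$ passing three letters & $t$ passing all five\\
\midrule
$65144$ & \raggedright 7--10, 234--236, 241--244, 280--283, 288--290, 296--298,
 335--337, 343--345, 350--353 & (289), (290)\\[2pt]
$50420$ & \raggedright 214--216, 221--224, 229--231, 268--270, 276--278,
 284--286, 323--325, 330--333, 338--340 & (269), (276), (277)\\[2pt]
$56652$ & \raggedright 178, 179, 185, 217, 218, 224--226, 231--234, 239,
 271--273, 278--280, 286--288, 294, 326, 327, 333--335, 340, 341
 & 271, (232), (341)\\[2pt]
$56641$ & \raggedright as in the previous row
 & 231, 239, 280, 327, 340, (232), (288)\\[2pt]
$65503$ & \raggedright 6, 12--14, 233, 238--240, 246, 247, 279, 285--287,
 293--295, 300--302, 334, 339--342, 347--349, 355, 356
 & 233, 246, 285, 293, 334, 342, (341)\\
\bottomrule
\end{tabular}
\caption{The sieve. Elements of $D$ in the last column are in parentheses.}
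\label{tab:sieve}
\end{table}

The ten added words are pairwise separated. Indeed, each has exactly one letter
in $\{1,2\}$, in a confusable pair these letters would have to be aligned, and
$14465$ is separated from $20504$. By the first two rows of the table, $I$ is
independent of size $367$. The added words are also separated from $56265$,
$56652$, $56641$ and $65503$: the only shifts of these four whose first letter is
confusable with $1$ or $2$ are $26556$, $25665$, $15664$, $03655$ and $36550$, and
none is confusable with $14465$ or $20504$.

\paragraph{The gadget.}
Put
\[
 u=56164=W(282),\quad u'=56265,\quad v=65350=W(291),\quad v'=65256=T^2(56652).
\]
By the above, the only word of $I$ confusable with $u'$ is $u$, and the only one
confusable with $v'$ is $W(\omega^2\cdot271)=v$. For a word $w$ write
$w^{(h)}=T^{3h}w$. Take the eight pairs
\[
 \{u^{(h)},u'^{(h)}\}\quad(0\leq h\leq4),\qquad
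 \{v^{(h)},v'^{(h)}\}\quad(1\leq h\leq3).
\]
Put $u^{(h)}$ and $v'^{(h)}$ in $P_\sigma$, where $\sigma=(-1)^h$, and their
partners in $P_{-\sigma}$. Each primed word has one letter $2$ and four letters in
$\{5,6\}$, so primed words with different $h$ are separated. Hence $P_+$ and $P_-$
are independent, and both are separated from $B=I\setminus(P_+\cup P_-)$.

Let $\tau(w)=(w_0,w_3,w_1,w_4,w_2)$ and $X=\tau^{-1}(I)$. Since
$\tau(w^{(h)})=T^h\tau(w)$, the words of $X$ confusable with $w^{(h)}$ are the
words $\tau^{-1}W(\omega^ht)$ with $t$ as follows.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
$w$ & $\tau(w)$ & $t$ & least element of the $\omega$-orbit of $t$\\
\midrule
$u$  & $56641$ & 231, 239, 280, 327, 340 & 223, 75, 224, 3, 6\\
$u'$ & $56652$ & 271 & 13\\
$v$  & $65503$ & 233, 246, 285, 293, 334, 342 & 185, 44, 37, 223, 38, 224\\
$v'$ & $T^3u'$ & 302 & 66\\
\bottomrule
\end{tabular}
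\end{center}
The only coincidences of orbits are $293=\omega\cdot231$ and
$342=\omega^{-1}\cdot280$. So $v^{(h)}$ shares one word of $X$ with each of
$u^{(h+1)}$ and $u^{(h-1)}$, which have the same sign as $v^{(h)}$, and no other
word of $X$ is shared. The sets $E_\sigma$ of words of $X$ confusable with a word
of $P_\sigma$ are thus disjoint, and $|E|=5\cdot6+3\cdot7-6=45$.

We have a gadget of type $(367,8,45)$. Six steps of~\eqref{eq:rec}, for
$m=2,3,5,10,20,40$, give $g_{40}\approx0.059356375256$ and
\[
 \Theta(C_7)\geq367^{1/5}(1+g_{40})^{1/200}=3.258805369885\ldots.
\]

The progression modulo $382$, its rounding and the size $367$ are due to Polak
and Schrijver~\cite{polsch}, who completed their set by computer. The eight
pairs and the coordinate permutation are adapted from~\cite{itty}, and the value
$45$ was first reached in~\cite{bpz}. Making $I$ invariant under shifts is what
reduces the verification to six words.

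\subsection*{The cycle $C_{11}$}

Let $X$ be the set of Lemma~\ref{lem:orbit} with $c=(285,285,285)$. The numerators
of $R_c(-26)$ and $R_c(1)$, modulo $nN$, are $(-1,175,-133)$ and $(296,164,-12)$,
so these words are $(-1,1,-1)$ and $(2,1,-1)$. Multiplying $t$ by $-11$ shifts the
numerators cyclically. Let $\Lambda(x)$ be the set of the three cyclic shifts of
$(x,1,-1)$. It is independent for every $x$. Put
\begin{equation}\label{eq:line}
 E_-=\Lambda(-1),\quad P_-=\Lambda(0),\quad P_+=\Lambda(1),\quad
 E_+=\Lambda(2),\quad B=\tau(X\setminus E_-),
\end{equation}
where now $\tau(x,y,z)=(-x,-z,-y)$. By Lemma~\ref{lem:orbit}, $P_\sigma$ is
separated from $X\setminus E_\sigma$. The automorphism $\tau$ sends $\Lambda(x)$ to
$\Lambda(-x)$, and $X\setminus E_-$ is separated from $E_-\cup P_-$. So $B$ is
separated from $P_+\cup P_-$, and we have a gadget of type $(148,3,6)$. Nine steps
of~\eqref{eq:rec}, for $m=2,3,4,7,8,14,15,29,58$, give
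$g_{58}\approx0.175975475277$ and
\[
 \Theta(C_{11})\geq148^{1/3}(1+g_{58})^{1/174}=5.294502522149\ldots.
\]

The size $148$ comes from~\cite{baumert}, and its description by a progression
appears in~\cite{deboer}.

\subsection*{The cycle $C_{13}$}

For $t\in\Z_{39}$ let
\[
 U_t=\{(x,y,z)\in\Z_{13}^3:\ x+2y\equiv\lfloor t/3\rfloor,\ z\equiv t\pmod{13}\}.
\]
Each $U_t$ is an independent set of size $13$. Suppose that a word of $U_t$ is
confusable with a word of $U_{t'}$. Their values of $x+2y$ differ by at most $3$,
so $\|t-t'\|\leq11$. Their values of $z$ give $t-t'\equiv0,\pm1\pmod{13}$. Hence
$t-t'\in\{0,\pm1\}$. So the sets $U_t$ are disjoint, and sending $U_t$ to $t$ maps
their $507$ words to $C_{39}$, preserving adjacency.

The solutions of $\sum_{i=0}^42^ix_i=0$ in $\Z_{33}^5$ form an independent set,
because a nonzero vector in $\{0,\pm1\}^5$ has $0<|\sum2^ix_i|<33$. Thus
$\Theta(C_{33})\geq33^{4/5}$. Lemma~\ref{lem:avg} and Example~\ref{ex:fold} give
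\[
 \Theta(C_{13})^3\geq507\,\frac{\Theta(C_{39})}{39}
 \geq507\,\frac{\Theta(C_{33})}{33}\geq507\cdot33^{-1/5}>6.3158^3 .
\]

The code over $\Z_{33}$ is from~\cite{baumert}. Itty et al.~\cite{itty} obtained
$62530$ words in $C_{13}^{\boxtimes6}$ as the preimage, under a linear map, of a
set found by search. That number is $13^2\cdot370=13^2\alpha(C_{39}^{\boxtimes2})$,
which suggested the map above.

\subsection*{The cycle $C_{15}$}

Give the integers congruent to $0,6,8,9$ modulo $15$ the weights $16,5,9,1$
respectively, and all other integers weight $0$. Fifteen consecutive integers
weigh $31$, and six weigh at most $16$. Let $L$ be the right-continuous step
function with these jumps and $L(0)=0$. Let
\[
 S=\{0,\ldots,2856\}\setminus\bigl([180,188]\cup\{570\}\cup[2286,2290]\bigr),
 \qquad|S|=2842 .
\]
Modulo $2873$, this is the complement of the intervals
$[381k+L(k-),\,381k+L(k))$, $k\in\Z$. For an integer $s$, let $y(s)$ and $z(s)$ be
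the largest integers $y$ and $z$ with
\[
 18y+L(23y/8)\leq s,\qquad 35z+L(8z/5)\leq s,
\]
and put $V(s)=(\lfloor13s/15\rfloor,\,13s,\,y(s),\,z(s))\in\Z_{15}^4$. Call its
last two letters its \emph{tail}. Adding $2873$ to $s$ adds $120$ to $y$ and $75$
to $z$, so the tail has period $2873$.

\paragraph{The independent set.}
We claim that distinct $s,s'\in S$ with confusable tails satisfy
\begin{equation}\label{eq:tails}
 |s'-s|\in[1,51]\cup[1074,1124]\cup[1749,1799]\cup[2822,2856].
\end{equation}
By periodicity it suffices to consider $s$ and $s'=s+\Delta$ in $S+2873\Z$ with
$0<\Delta\leq1436$. If $k=23y/8$ is an integer, then $18y\equiv381k\pmod{2873}$.
So, by the choice of the deleted intervals, $y=y(s)$ satisfies
\[
 18y+L(23y/8)\leq s<18(y+1)+L\bigl(\tfrac{23}8(y+1)-\bigr),
\]
and likewise for $s'$. Suppose that $y(s')-y(s)$ is within $1$ of $15i$.
Subtracting gives
\[
 18(15i-2)+\mu<\Delta<18(15i+2)+\nu,
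\]
the lower bound being for $i\geq1$. Here $\mu$ is the weight of a closed interval
of length $\frac{23}8(15i-2)$ and $\nu$ is the weight of an open interval of
length $\frac{23}8(15i+2)$, both with endpoints in $\frac18\Z$. The same holds
for $z$ with $35,\frac85,\frac15\Z$ in place of $18,\frac{23}8,\frac18\Z$. Thus
$\Delta$ lies in an interval from each of the rows
\[
\begin{array}{llllll}
 y:&(0,52)&(296,430)&(659,793)&(1022,1125)&(1385,\infty),\\
 z:&(0,101)&(486,657)&(1073,1244)&(1505,\infty).
\end{array}
\]
For the endpoints $52$, $1125$ and $1073$, the relevant intervals contain at most
$6$, at most $135$ and exactly $45$ integers respectively. For the other
endpoints it is enough to round the length to a multiple of $15$. Intersecting
the rows gives $\Delta\in(0,52)\cup(1073,1125)$, which proves~\eqref{eq:tails}.

Now suppose that the second letters $r,r'\in\{0,\ldots,14\}$ of $V(s),V(s')$ are
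confusable, so that $r'-r\in\{0,\pm1,\pm14\}$. Let $\delta$ be the first letter of
$V(s')-V(s)$. Then $13(s'-s)\equiv15\delta+r'-r\pmod{225}$. Multiplying by $52$ gives
\begin{equation}\label{eq:heads}
 s'-s\equiv105\delta+52(r'-r)\pmod{225}.
\end{equation}
For $\delta\in\{0,\pm1\}$ the right side is one of
$0,\pm52,\pm53,\pm67,\pm68,\pm105$. But~\eqref{eq:tails} allows only the residues
$\pm[1,51]$ and, in its last interval, $\pm[69,103]$. So $V(S)$ is independent of
size $2842$.

\paragraph{The gadget.}
Let $f=(1,0,0,0)$ and put
\[
 B=V(S\setminus\{165,555,2303\}),\quad
 P_-=\{V(165)-f,\ V(555)-f,\ V(2303)\},\quad P_+=P_-+f .
\]
For $s=165,555,2303$ we have $r=0,0,14$ and $(y,z)=(7,4),(23,14),(96,60)$. These
tails are pairwise separated, so $P_\pm$ are independent. A word $V(s')\in B$ can
be confusable with $P_+\cup P_-$ only if $\delta=-2,-2,2$ respectively.
By~\eqref{eq:tails} and~\eqref{eq:heads} this forces $s'=180,570,2288$, none of
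which lies in $S$. So $B$ is separated from $P_+\cup P_-$.

Next, $V(s')\in B$ can be confusable with $P_--f$ only if $\delta=-3,-3,-2$
respectively. The same two conditions leave the following candidates.
\begin{center}\small
\begin{tabular}{@{}rll@{}}
\toprule
$s$ & candidates $s'$ excluded by their tails & remaining\\
\midrule
$165$  & $y(127)=y(128)=5$,\quad $z(1252)=32$,\quad $y(1927)=80$ & $1253$, $1928$\\
$555$  & $y(517)=y(518)=21$,\quad $z(1642)=42$,\quad $y(2317)=96$ & $1643$, $2318$\\
$2303$ & $y(2265)=y(2266)=94$,\quad $z(518)=13$ & $1193$, $2318$\\
\bottomrule
\end{tabular}
\end{center}
Hence the sets
\[
 X=(B\cup P_+)+f,\qquad E_+=P_++f,\qquad E_-=V(\{1193,1253,1643,1928,2318\})+f
\]
complete a gadget of type $(2842,3,8)$. Ten doublings in~\eqref{eq:rec} give
$g_{1024}>0.131$, and
\[
 \Theta(C_{15})\geq2842^{1/4}\cdot1.131^{1/4096}>7.30161 .
\]

De Boer, Buys and Zuiddam~\cite{deboer} found an independent set of size $2842$ by
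computer, starting from a progression modulo $2873$. The map $V$ is a rounding of
that progression.

\subsection*{The cycle $C_{19}$}

Let $X$ be the set of Lemma~\ref{lem:orbit} with $c=(-1,100,18,7000)$. It contains
the following words.
\[
\begin{array}{rll}
 t&\text{numerators modulo }nN&R_c(t)\\
 0&(-1,\,100,\,18,\,7000)&(-1,0,0,0)\\
 807&(2N,\,81,\,379,\,141)&(2,0,0,0)\\
 361&(6858,\,15433,\,-1,\,7361)&(0,2,-1,0)\\
 342&(6497,\,22292,\,2N,\,7342)&(0,2,2,0)
\end{array}
\]
Take $\Lambda(x)=\{(x,0,0,0),(0,2,x,0)\}$, and let $\tau$ negate the first and third
letters. By the argument given for $C_{11}$, the sets~\eqref{eq:line} form a gadget
of type $(7666,2,4)$. Twelve doublings in~\eqref{eq:rec} give $g_{4096}>0.157$, and
\[
 \Theta(C_{19})\geq7666^{1/4}\cdot1.157^{1/16384}>9.35720 .
\]
The size $7666$ is again due to~\cite{baumert}.

\subsection*{The cycle $C_{21}$}

Let $H$ be the graph on $\Z_{21}$ in which points at distance $1$, $2$ or $3$ are
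adjacent. The map $(x,y)\mapsto x+2y$ from $C_{21}^{\boxtimes2}$ to $H$ preserves
adjacency. Any two of the $26$ points $(t,5t)\in\Z_{26}^2$ are at distance at
least $5$ in some coordinate. Since $5\geq4\cdot26/21$, rounding them to
$\Z_{21}^2$ gives $\alpha(H^{\boxtimes2})\geq26$. By Lemma~\ref{lem:avg},
\[
 \Theta(C_{21})^2\geq21\sqrt{26}>10.3479^2 .
\]

\subsection*{The cycle $C_{23}$}

Example~\ref{ex:fold} gives
$\Theta(C_{23})\geq\frac{23}{21}\Theta(C_{21})>11.3334$. This completes the proof
of Theorem~\ref{thm:main}.

\section{Verification}

All the data used in the proof are printed above. The longest finite check is
the sieve in Table~\ref{tab:sieve}, which is needed only for $C_7$. A calculator
is needed for the final roots and for the recursion~\eqref{eq:rec}, which takes
at most twelve steps for each cycle. Unlike the proof in~\cite{bpz}, this proof
has not been formalised.

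\end{document}
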